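# Online Convex Optimisation: A Cube-Root Law for the Price of an Unknown Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study switching regret in online convex optimisation. Pasteris, Hicks, Mavroudis and Herbster showed that a single algorithm can attain the optimal square-root rate on every segmentation at once. We determine how far this extends when the symmetric set of possible gradients changes over time in a known way, as it does in transductive learning. Not knowing the segmentation is then no longer free. With $N$ experts and $T$ trials it costs, in the worst case, a factor of $\Theta((\ln\min\{N,T\})^{1/3})$. If the gradient set changes slowly, the exponent falls to $1/4$ but no further. More generally, we find the worst-case factor up to absolute constants for every action set, horizon and rate of change. The action set enters only through one geometric quantity, which is the one that governs finite cotype in Banach space theory.

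## 1 Introduction

In online convex optimisation a learner repeatedly picks an action from a convex set and is charged by a convex loss. Its static regret on a segment of trials compares it with the best fixed action for that segment. Its switching regret on a segmentation adds up these static regrets. A learner that is told the segmentation can guarantee $\sum_I V(I)$ and no better, where $V(I)$ is the minimax static regret of the segment $I$.

In the standard setting $V(I)$ has order $\sqrt{|I|}$. The RESET algorithm of Pasteris, Hicks, Mavroudis and Herbster [15] guarantees $O(\sum_I\sqrt{|I|})$ without being told the segmentation. Often, however, the difficulty of a segment is not a function of its length. The learner may know that only certain experts or features are active on each trial. In transductive learning, for instance, $V(I)$ is the Rademacher complexity of the contexts in $I$, which can be far smaller than $\sqrt{|I|}$. Can the guarantee of [15] be improved to $O(\sum_I V(I))$ in such problems?

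We show that it cannot, and we find the factor that must be lost. For $N$ experts this *price* is $\Theta((\ln\min\{N,T\})^{1/3})$ in the worst case. The lower bound already holds for transductive learning of point functions, a class of VC dimension one. For a general action set the same formula holds with $N$ replaced by a quantity that we call the *cube number*. In particular, the price is bounded by an absolute constant for Euclidean balls of any dimension. We also determine how the price depends on the speed at which the gradient set changes.

These results concern what is achievable. Unlike RESET, the algorithm that matches our lower bound is not claimed to be efficient.

**Related works:** Panigrahy and Popat [14] obtained $O(\sum_I\sqrt{|I|})$ for two experts by bounding an expected maximum over segmentations, as we shall do. The work [15] obtained it efficiently for general convex problems, and [19] derives dynamic regret bounds from that guarantee. Strongly adaptive algorithms [4, 9] control each segment separately, with an overhead of order $\sqrt{|I|\ln T}$ in [9]. Lower bounds for tracking a piecewise constant mean under square loss are given in [7]. None of these bounds is in terms of the individual complexities of the segments.

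For static regret, Foster, Rakhlin and Sridharan [6] connect bounds by the empirical Rademacher complexity to the UMD property. Their obstacle is that future contexts are unknown, whereas ours arises when all contexts are known.

Our reduction to martingales is standard [1, 5, 16]. We also use Marton's transportation argument [12], run-length codes for switching times (see [10]), Talagrand's proof [18] of a theorem of Alon and Milman [2], and the blocking argument of James [8].

**Notation:** A *segment* is a non-empty set of consecutive elements of $[T]:=\{1,\dots,T\}$, and a *segmentation* is a partition of $[T]$ into segments. We write $(s,t]:=\{s+1,\dots,t\}$ and $g(I):=\sum_{t\in I}g_t$. Let $\mathbb D:=\{2^i\mid i\in\mathbb Z\}$, and let $\Delta_N$ be the simplex with vertices $e_1,\dots,e_N$. The symbols $\epsilon_i$ denote independent uniform signs. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute from Section 2 onwards.

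## 2 Problem and Results

This section defines the problem and the price, and states our matching bounds. It ends by showing that the symmetry assumption is needed.

### 2.1 Online Convex Optimisation with a Schedule

The learner is given a compact convex *action set* $\mathcal X\subset\mathbb R^d$ with at least two points. It is also given a *schedule* $\mathcal G=(\mathcal G_1,\dots,\mathcal G_T)$ of non-empty compact convex subsets of $\mathbb R^d$. Except in Section 2.3, schedules are symmetric, meaning that $\mathcal G_t=-\mathcal G_t$. Trial $t$ has two steps:

1. The learner picks $x_t\in\mathcal X$.
2. It is shown a convex function $\ell_t:\mathcal X\to\mathbb R$ that has, at every point, a subgradient in $\mathcal G_t$.

Regret is unaffected by translation, so in Sections 3 and 4 we assume $0\in\mathcal X$. Our algorithms are deterministic. The lower bounds also hold for the expected regret of randomised algorithms, since playing the mean action never increases a convex loss.

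A schedule is *$n$-steady* if $[T]$ can be cut into *epochs* of at least $n$ trials, on each of which $\mathcal G_t$ is constant. Every schedule is $1$-steady. A $T$-steady schedule is a fixed gradient set, as in [15].

Transductive learning with a convex $1$-Lipschitz loss is an example. Here $\mathcal X$ is the closed convex hull of a bounded class of functions on a finite set of contexts. If $z_t$ is the context of trial $t$, then $\mathcal G_t$ is the line segment $[-e_{z_t},e_{z_t}]$.

### 2.2 The Price of an Unknown Segmentation

The static regret on a segment $I$ and the switching regret on a segmentation $\mathcal S$ are
$$R(I):=\max_{x\in\mathcal X}\sum_{t\in I}\big(\ell_t(x_t)-\ell_t(x)\big),\qquad R^\dagger(\mathcal S):=\sum_{I\in\mathcal S}R(I).$$
Let $V(I)$ be the infimum over algorithms of the worst-case value of $R(I)$. In the transductive example $V(I)$ is the Rademacher complexity $\mathbb E\max_{x\in\mathcal X}\sum_{t\in I}\epsilon_t\,e_{z_t}\cdot x$; see [3, Chapter 8].

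The *price* $\kappa(\mathcal X,\mathcal G)$ is the infimum of the numbers $\kappa\ge1$ for which some algorithm guarantees
$$R^\dagger(\mathcal S)\le\kappa\sum_{I\in\mathcal S}V(I)$$
for all loss sequences and all segmentations.

The *width* of a vector $y$ is the seminorm
$$\|y\|:=\max_{f\in\mathcal X-\mathcal X}y\cdot f .$$
The *cube number* $m=m(\mathcal X)$ is the largest number of vectors $y_1,\dots,y_m$ such that
$$\|y_i\|=1\ \text{ for all } i,\qquad \Big\|\sum_i\pm y_i\Big\|\le2\ \text{ for all choices of signs.}\tag{1}$$
Given integers $1\le n\le T$, let
$$L:=1+\ln\min\{m,\,T/n\}.$$
Let $\hat n$ be the point of $[L^{2/3},L]$ nearest to $n$, and define
$$\rho:=\frac{\sqrt L}{\hat n^{1/4}}=\begin{cases}L^{1/3}&\text{if } n\le L^{2/3},\\ L^{1/2}n^{-1/4}&\text{if } L^{2/3}\le n\le L,\\ L^{1/4}&\text{if } n\ge L.\end{cases}$$

**Theorem 2.1.** *For every $\mathcal X$ and all $1\le n\le T$ there is an $n$-steady schedule with*
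$$\kappa(\mathcal X,\mathcal G)\ge\rho/640 .$$
*This holds with linear losses and gradient sets of dimension at most one.*

*Proof.* Given in Section 4.2. □

**Theorem 2.2.** *For every $\mathcal X$, all $1\le n\le T$ and every $n$-steady schedule,*
$$\kappa(\mathcal X,\mathcal G)= O(\rho).$$

*Proof.* Given in Sections 4.3–4.5. □

The worst-case price is therefore $\Theta(\rho)$ for every action set. When $n=T$ it is constant, which recovers the regret bound of [15], up to a constant factor, for symmetric gradient sets. When $n=1$ it is $\Theta((1+\ln\min\{m,T\})^{1/3})$.

Consequently, a family of action sets has uniformly bounded price if and only if its cube numbers are bounded. This condition says that the widths do not contain $\ell_\infty^k$ uniformly in $k$, which by the Maurey–Pisier theorem [13] is the condition of finite cotype. The cube number is easy to estimate in the usual cases.

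**Proposition 2.3.** *We always have $2\le m\le2d$. For $\Delta_N$ with $N\ge2$ we have $N\le m\le2N$. For the $\ell_p$ ball with dual exponent $q$, we have $m\le8$ if $q\le2$, and $\min\{d,\lfloor2^q\rfloor\}\le m\le2^q$ if $2\le q<\infty$.*

*Proof.* Taking $y_1=y_2$ shows that $m\ge2$. Given (1), choose $f_i\in\mathcal X-\mathcal X$ with $y_i\cdot f_i=1$. The matrix $(f_i\cdot y_j)$ has rank at most $d$ and absolute row sums at most $2$. It thus has at most $d$ non-zero eigenvalues, each of modulus at most $2$. Its trace is $m$, so $m\le2d$.

The other lower bounds come from multiples of the basis vectors. For the $\ell_p$ ball the width is $2\|\cdot\|_q$. The upper bounds follow from $\mathbb E\|\sum_i\epsilon_iy_i\|_q^q\ge\sum_i\|y_i\|_q^q$ when $q\ge2$. When $q\le2$ they follow from $\mathbb E\|\sum_i\epsilon_iy_i\|_q\ge(\frac12\sum_i\|y_i\|_q^2)^{1/2}$, a consequence of the inequalities of Khintchine and Minkowski. □

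For unrestricted schedules and $T\ge2$ this gives the following.

| Action set | Worst-case price |
|---|---|
| $\ell_p$ ball, $p\ge2$ | $\Theta(1)$ |
| $\ell_p$ ball, $1<p\le2$ | $\Theta(\min\{q,\ln 2d,\ln T\}^{1/3})$ |
| $N$ experts | $\Theta((\ln\min\{N,T\})^{1/3})$ |

### 2.3 Asymmetric Schedules

Without symmetry the price can be as large as $\Omega(\ln T/\ln\ln T)$. We do not claim a matching upper bound in this case.

**Theorem 2.4.** *Let $k$ be a positive integer with $k(k+1)^k\le T$. Let $\mathcal X=\Delta_{T+1}$ and $\mathcal G_t=\{ce_t\mid-1\le c\le1/k\}$. Then $\kappa(\mathcal X,\mathcal G)\ge k/6$.*

*Proof.* Playing $e_{T+1}$ shows that $V(I)\le1$ for every $I$. Playing $e_t$ shows that $V(\{t\})\le1/k$. Use independent linear losses with gradients $c_te_t$, where $c_t=-1$ with probability $1/(k+1)$ and $c_t=1/k$ otherwise. The learner's expected loss is zero.

Take $(k+1)^k$ disjoint groups of $k$ consecutive trials. With probability at least $1/2$, some group has $c_t=-1$ throughout. In that case let $\mathcal S$ consist of the $k$ singletons of such a group and at most two further segments. Its best comparator has loss at most $-k$. Otherwise let $\mathcal S=\{[T]\}$, whose best comparator has loss at most zero. Then $\mathbb ER^\dagger(\mathcal S)\ge k/2$, while $\sum_{I\in\mathcal S}V(I)\le3$ always. □

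## 3 The Construction and the Algorithm

We now describe the hard schedule and the algorithm that matches it.

### 3.1 The Hard Schedule

The cube root comes from a simple balance. Give each expert its own epoch of $k^2$ trials, during which it alone has a non-zero loss, equal to $\pm1$. One epoch has minimax regret $O(k)$. Any segment, however long, has minimax regret $O(k^2)$, since no expert can gain more than $k^2$ in total.

Now choose the signs at random. Among $2^{k^3}$ groups of $k$ consecutive epochs, there is likely to be one in which every sign is favourable. A comparator that follows the active expert through this group gains $k^3$. Its segmentation has $k$ short segments and two long ones, so $\sum_IV(I)=O(k^2)$. The price is therefore $\Omega(k)$, while $\ln T$ has order $k^3$.

For the general construction suppose that $L\ge256$, and set
$$n':=\max\{n,\lceil L^{2/3}\rceil\},\qquad r:=\lceil\sqrt{\hat n}\,\rceil,\qquad j:=\lfloor L/(8r)\rfloor,\qquad K:=r\cdot24^{jr}.$$
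Since $r\le2\sqrt{\hat n}\le L/8$, we have $j\ge1$ and
$$\rho^2/32\le j\le n',\qquad K\le48^{jr}\le e^{L/2}.\tag{2}$$
Hence $K\le e^{L-1}\le m$ and $(K+1)n'\le2e^{L/2}Ln\le e^{L-1}n\le T$.

Take $K$ of the vectors in (1). By convexity they satisfy $\|\sum_ia_iy_i\|\le2\max_i|a_i|$. The schedule begins with $K$ epochs of $n'$ trials, and on the $i$-th of these $\mathcal G_t=[-y_i,y_i]$. The remaining trials form one epoch on which $\mathcal G_t=\{0\}$.

When $\mathcal X=\Delta_N$ the vectors can be taken to be $y_i=e_i$, since $K\le m/2\le N$. The problem is then transductive learning of point functions.

### 3.2 The Algorithm

A *play* is a martingale difference sequence $\xi$, on a finite filtered probability space, with $\xi_t\in\mathcal G_t$ for all $t$. Define
$$U(I):=\sup_{\text{plays }\xi}\mathbb E\|\xi(I)\| .$$
We will see that $U(I)$ is within a factor of two of $V(I)$. Given a parameter $\lambda$, define potentials backwards in time by
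$$\Phi_T(g_1,\dots,g_T):=\max_{\mathcal S}\sum_{I\in\mathcal S}\Big(\max_{x\in\mathcal X}\big(-g(I)\cdot x\big)-\lambda U(I)\Big),$$
$$\Phi_{t-1}(g_1,\dots,g_{t-1}):=\min_{x\in\mathcal X}\max_{g\in\mathcal G_t}\big(g\cdot x+\Phi_t(g_1,\dots,g_{t-1},g)\big).\tag{3}$$
On trial $t$ the algorithm plays a minimiser $x_t$ in (3). It then records a subgradient $g_t\in\mathcal G_t$ of $\ell_t$ at $x_t$. This is the usual minimax strategy for a penalised comparator [5]. The work lies in proving that $\Phi_0\le0$ for some $\lambda=O(\rho)$.

### 3.3 Comparison to RESET

RESET combines base algorithms by Hedge, and its bound charges order $\sqrt{|I|}$ for doing so on a segment $I$. In the example that opens Section 3.1, every $V(I)$ is polylogarithmic in $T$, so that charge is unaffordable. A union bound over all segments, using Lemma 4.7 below, would give a price of $O(\sqrt{\ln T})$.

To improve on this we count the segments on which a play exceeds $U(I)$ by a factor of order $\mu$. Each has probability $e^{-\Omega(\mu^2)}$. A long segment lets the comparator choose among $e^{O(L)}$ places at the next scale down, which buys only $O(L/\mu^2)$ such exceptions. Balancing $\mu$ against $L/\mu^2$ gives the cube root. As in [15], the contributions of the different scales must form a geometric series, and Lemma 4.10 shows that they do.

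## 4 Analysis

This section proves Theorem 2.1 and then Theorem 2.2. The proofs of its lemmas are collected in Appendix A.

We use two classical inequalities throughout. Khintchine's inequality, with the constant of [17], is $\mathbb E|\sum_i\epsilon_ia_i|\ge(\frac12\sum_ia_i^2)^{1/2}$. The contraction principle [11, Chapter 4] states that, for bounded $F\subset\mathbb R^k$ and $1$-Lipschitz functions $\phi_i$,
$$\mathbb E\sup_{a\in F}\sum_i\epsilon_i\phi_i(a_i)\le\mathbb E\sup_{a\in F}\sum_i\epsilon_ia_i .$$
In particular, multiplying the vectors $y_i$ by numbers in $[-1,1]$ does not increase $\mathbb E\|\sum_i\epsilon_iy_i\|$.

### 4.1 Reduction to Martingales

Besides $U$, we need a quantity that measures fluctuations:
$$\sigma(I)^2:=\max_{f\in\mathcal X-\mathcal X}\sum_{t\in I}w_t(f)^2,\qquad\text{where}\quad w_t(f):=\max_{g\in\mathcal G_t}g\cdot f .$$
Both $U$ and $\sigma$ are zero on the empty set.

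**Lemma 4.1.** *The functions $U$ and $\sigma^2$ are monotone under inclusion and subadditive when a segment is split. Every $g\in\mathcal G_t$ has $\|g\|\le U(\{t\})$. Every segment has $\sigma(I)\le\sqrt2\,U(I)$ and $U(I)\le2V(I)$.*

**Lemma 4.2.** *The algorithm guarantees $R^\dagger(\mathcal S)\le\lambda\sum_{I\in\mathcal S}U(I)+\Phi_0$ for every $\mathcal S$, and*
$$\Phi_0\le\sup_{\text{plays }\xi}\mathbb E\max_{\mathcal S}\sum_{I\in\mathcal S}\big(2\|\xi(I)\|-\lambda U(I)\big).$$
*Moreover, $V(I)\le2U(I)$ for every segment.*

### 4.2 The Lower Bound

If $L<256$ then $\rho<640$ and there is nothing to prove. Otherwise we use the schedule of Section 3.1 and the following two lemmas.

**Lemma 4.3.** *Let $j$ be a positive integer, and let $E$ be a disjoint union of segments of length at least $j$. Let the real numbers $(a_t)_{t\in E}$ be constant on each of these segments, and put $v:=\sum_{t\in E}a_t^2$. Then*
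$$\mathbb P\Big(\sum_{t\in E}\epsilon_ta_t\ge\tfrac12\sqrt{jv}\Big)\ge24^{-j}.$$

**Lemma 4.4.** *In the hard schedule each of the first $K$ epochs has $V\le2\sqrt{n'}$, and every segment has $V\le6r\sqrt{n'}$.*

Since $\|y_i\|=1$, we can replace $y_i$ by $-y_i$ if necessary so that some action $x^{(i)}$ has $y_i\cdot x^{(i)}\ge1/2$. On the $i$-th epoch let $\ell_t(x):=-\epsilon_t\,y_i\cdot x$. The learner's expected total loss is zero.

Call an epoch *lucky* if its signs sum to at least $\frac12\sqrt{jn'}$. Divide the first $K$ epochs into $24^{jr}$ groups of $r$ consecutive epochs. By (2) and Lemma 4.3, each group is entirely lucky with probability at least $24^{-jr}$, independently of the others. So with probability at least $1-1/e>1/2$ there is such a group.

When there is one, let $\mathcal S$ consist of its $r$ epochs and the at most two segments on either side. Use the comparator $x^{(i)}$ on each epoch $i$ of the group, and $0$ elsewhere. Its loss is at most $-r\sqrt{jn'}/4$. When there is none, let $\mathcal S:=\{[T]\}$ and use the comparator $0$. Then
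$$\mathbb E R^\dagger(\mathcal S)\ge r\sqrt{jn'}/8 .$$
By Lemma 4.4 we always have $\sum_{I\in\mathcal S}V(I)\le14r\sqrt{n'}$. Hence, by (2),
$$\kappa(\mathcal X,\mathcal G)\ge\frac{\sqrt j}{112}\ge\frac{\rho}{112\sqrt{32}}\ge\frac\rho{640},$$
which proves Theorem 2.1.

### 4.3 The Growth of Complexity

For the rest of the analysis fix any $n$-steady schedule. The action set and the epoch length enter only through the next two lemmas.

Let $b\ge2$ be the least integer with the following property: for every $u>0$, a segment that contains $b$ disjoint segments with $U>u$ itself has $U>2u$. Grouping consecutive segments and iterating shows that
$$\text{a segment containing } b^i \text{ disjoint segments with } U>u \text{ has } U>2^iu.\tag{4}$$

**Lemma 4.5.** *We have $b\le\min\{3(m+1)^{10},\,34T/n\}$. In particular, $\ln b\le10L$.*

The second lemma is a minoration of Sudakov type. It is the reason that long epochs lower the price.

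**Lemma 4.6.** *Let $s>0$ and let $j\in[n]$. A segment containing $64^j$ disjoint segments with $\sigma>s$ has $U>s\sqrt j/4$.*

### 4.4 Blocks and Bursts

Fix a play $\xi$. Its deviations above $2U$ are subgaussian at scale $\sigma$.

**Lemma 4.7.** *For $I=(s,s']$ and $a>2U(I)$,*
$$\mathbb P\Big(\max_{t\in I}\|\xi((s,t])\|\ge a\Big)\le\exp\Big(-\frac{(a-2U(I))^2}{2\sigma(I)^2}\Big),$$
*where the right side is zero if $\sigma(I)=0$. The bound also holds conditionally on the history up to trial $s$.*

Now fix $u,\nu\in\mathbb D$ with $\nu\ge1$. Cut $[T]$ from left to right into *blocks* $B_1,B_2,\dots$, ending each block as soon as its value of $U$ exceeds $u$. These blocks are *full*. Any trials left over form one last block, which is not full.

The *core* $C_k$ is $B_k$, except that its last trial $t$ is removed if $U(\{t\})>u$. Lemma 4.1 gives the following facts.

- We have $U(C_k)\le2u$ and $\sigma(C_k)^2\le8u^2$. Also $\|\xi_t\|\le u$ for $t\in C_k$.
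- A segment with $U\le u$ contains no full block. It therefore meets at most two blocks, and it meets them only in their cores.

A *burst* is a segment $J$, contained in a core, such that
$$\|\xi(J)\|\ge40u\qquad\text{and}\qquad u/\nu<\sigma(J)\le2u/\nu .$$
Let $N_k$ be the largest number of disjoint bursts in $C_k$. Call block $k$ *active* if $\sigma(C_k)>u/\nu$, and note that only active blocks can contain bursts. Put $p_k:=\sigma(C_k)^2/(32u^2)$ for active blocks and $p_k:=0$ for the others. Thus $p_k\le1/4$.

**Lemma 4.8.** *Let $W_k:=e^{6\nu^2N_k}$ if $N_k\ge1$, and $W_k:=0$ otherwise. Given the history before $B_k$, the conditional mean of $W_k$ is at most $2p_k$.*

For a segmentation $\mathcal S$, let $M_{u,\nu}(\mathcal S)$ be the number of its segments that have $U\le u$ and contain a burst. For a segment $I$, define the deterministic weight
$$\omega_{u,\nu}(I):=\sum_{k\text{ active}}\frac{\sigma(C_k\cap I)^2}{32u^2}.$$
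The next lemma controls all segmentations with one random variable.

**Lemma 4.9.** *There is a random variable $Z_{u,\nu}\ge1$ with $\mathbb E\ln Z_{u,\nu}\le\min\{1,U([T])^2/u^2\}$ such that, for every $\mathcal S$,*
$$4\nu^2M_{u,\nu}(\mathcal S)\le\ln Z_{u,\nu}+2\sum_{I\in\mathcal S}\ln\big(1+\omega_{u,\nu}(I)\big).$$

### 4.5 Summing over Scales

**Lemma 4.10.** *For every segment $I$ and every $\nu\in\mathbb D$ with $\nu\ge1$,*
$$\sum_{u\in\mathbb D}u\ln\big(1+\omega_{u,\nu}(I)\big)=O\left(U(I)\,L\,\min\Big\{1,\frac{\nu}{\sqrt{\min\{n,L\}}}\Big\}\right).$$

Choose $\mu\in\mathbb D$ with $\rho\le\mu<2\rho$, so that $\mu\ge1$. Consider any segment $I$ with $\|\xi(I)\|>160\mu U(I)$, and choose $u\in\mathbb D$ with $80u\le\|\xi(I)\|<160u$.

Then $U(I)<u/\mu\le u$, so $I$ splits into at most two parts, each inside a core at scale $u$. One part $J$ has $\|\xi(J)\|\ge40u$. It also has $0<\sigma(J)\le\sqrt2\,U(I)<2u/\mu$. So $J$ is a burst for this $u$ and some $\nu\in\mathbb D$ with $\nu\ge\mu$. It follows that every segmentation satisfies
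$$\sum_{I\in\mathcal S}\|\xi(I)\|\le160\mu\sum_{I\in\mathcal S}U(I)+160\sum_{\nu\ge\mu}\sum_{u}u\,M_{u,\nu}(\mathcal S),\tag{5}$$
where $u$ and $\nu$ range over $\mathbb D$.

Substitute Lemma 4.9 into (5). The terms that do not depend on $\mathcal S$ add up to
$$D:=40\sum_{\nu\ge\mu}\nu^{-2}\sum_uu\ln Z_{u,\nu}.$$
Since $\sum_uu\min\{1,w^2/u^2\}\le4w$ for every $w\ge0$, we have $\mathbb ED\le214\,U([T])$.

By Lemma 4.10, the remaining terms are at most $\sum_{I\in\mathcal S}U(I)$ multiplied by
$$O\left(\mu+\min\Big\{\frac L{\mu^2},\ \frac L{\mu\sqrt{\min\{n,L\}}}\Big\}\right).$$
If $n\le L^{2/3}$, the first entry of the minimum is at most $\rho$. Otherwise $\min\{n,L\}=\hat n$, and the second entry equals $\rho^2/\mu\le\rho$. So there is an absolute constant $c$ such that every $\mathcal S$ satisfies
$$\sum_{I\in\mathcal S}\|\xi(I)\|\le c\rho\sum_{I\in\mathcal S}U(I)+D .$$

Take $\lambda:=2c\rho+428$. Since $U([T])\le\sum_{I\in\mathcal S}U(I)$, we obtain
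$$\mathbb E\max_{\mathcal S}\sum_{I\in\mathcal S}\big(2\|\xi(I)\|-\lambda U(I)\big)\le2\,\mathbb ED-428\,U([T])\le0 .$$
The play was arbitrary, so Lemmas 4.2 and 4.1 give $R^\dagger(\mathcal S)\le2\lambda\sum_{I\in\mathcal S}V(I)$ for all $\mathcal S$. This proves Theorem 2.2.

## A Proofs

The lemmas of Section 4 are proved below in the order in which they were stated.

### A.1 Lemma 4.1

A play can be replaced by zero outside a segment, so $U$ is monotone. It is subadditive by the triangle inequality. Both properties of $\sigma^2$ are immediate from its definition. The one-trial play $\epsilon g$ shows that $\|g\|\le U(\{t\})$.

Let $f$ attain $\sigma(I)$, and choose $g_t\in\mathcal G_t$ with $g_t\cdot f=w_t(f)$. Applying Khintchine's inequality to the play $\epsilon_tg_t$ gives
$$U(I)\ge\mathbb E\Big|\sum_{t\in I}\epsilon_tw_t(f)\Big|\ge\sigma(I)/\sqrt2 .$$

Finally, take any play $\xi$. Against the losses $\xi_t\cdot x$ every learner has expected loss zero, so $V(I)\ge\mathbb E\max_x(-\xi(I)\cdot x)$. The same holds for $-\xi$. Adding the two inequalities gives $2V(I)\ge\mathbb E\|\xi(I)\|$.

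### A.2 Lemma 4.2

By (3), the algorithm ensures that $\sum_tg_t\cdot x_t+\Phi_T\le\Phi_0$. The regret bound follows from $\ell_t(x_t)-\ell_t(x)\le g_t\cdot(x_t-x)$.

Each $\Phi_t$ is continuous. Fix $g_1,\dots,g_{t-1}$. Apply the bilinear minimax theorem to $\mathcal X$ and the compact convex hull of $\{(g,\Phi_t(g_1,\dots,g_{t-1},g))\mid g\in\mathcal G_t\}$. This yields a finitely supported law for $g_t$, with mean $\bar g_t$, under which
$$\Phi_{t-1}=\min_x\bar g_t\cdot x+\mathbb E[\Phi_t\mid g_1,\dots,g_{t-1}].$$
Drawing the gradients successively from these laws gives $\Phi_0=\mathbb E[\sum_t\min_x\bar g_t\cdot x+\Phi_T]$.

Since each $\mathcal G_t$ is convex and symmetric, $\xi_t:=(\bar g_t-g_t)/2$ is a play. As $0\in\mathcal X$, every segment satisfies
$$\sum_{t\in I}\min_x\bar g_t\cdot x+\max_x\big(-g(I)\cdot x\big)\le\max_x2\,\xi(I)\cdot x\le2\|\xi(I)\| .$$
This proves the bound on $\Phi_0$. The same argument on the trials of $I$ alone, with $\lambda=0$ and only the segmentation $\{I\}$, gives $V(I)\le2U(I)$.

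### A.3 Lemma 4.3

Divide each segment into $j$ parts as evenly as possible. Each part holds at least a fraction $1/(2j)$ of its segment. Let $Y_i$ be the sum of $\epsilon_ta_t$ over the $i$-th parts of all the segments.

The variables $Y_1,\dots,Y_j$ are independent and symmetric. They have variances $v_i\ge v/(2j)$ and satisfy $\mathbb EY_i^4\le3v_i^2$. The Paley–Zygmund inequality gives $\mathbb P(Y_i^2\ge v_i/2)\ge1/12$. Hence $Y_i\ge\frac12\sqrt{v/j}$ with probability at least $1/24$. If this happens for every $i$, the total is at least $\frac12\sqrt{jv}$.

### A.4 Lemma 4.4

On the $i$-th epoch a play has the form $\xi_t=c_ty_i$, where the $c_t$ are real martingale differences in $[-1,1]$. So that epoch has $U\le\sqrt{n'}$.

For a general segment write $\xi(I)=\sum_ia_iy_i$, where each $a_i$ is a sum of at most $n'$ of the $c_t$. Then $|a_i|\le n'$ and $\mathbb Ee^{\theta a_i}\le e^{\theta^2n'/2}$ for all $\theta$. The maximal inequality for subgaussian variables and (2) give
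$$\mathbb E\|\xi(I)\|\le2\,\mathbb E\max_i|a_i|\le2\min\big\{n',\sqrt{2n'\ln(2K)}\big\}\le2\sqrt{n'\min\{n',2L\}} .$$
If $n\ge L$ then $\hat n=L$, and otherwise $n'=\lceil\hat n\rceil$. In both cases $\min\{n',2L\}\le2\hat n\le2r^2$. Thus $U(I)\le3r\sqrt{n'}$. Both claims now follow from $V\le2U$.

### A.5 Lemma 4.5

*The bound in terms of $m$.* Suppose that a segment with $U\le2u$ contains $k$ disjoint segments with $U>u$. We show that $k<3(m+1)^{10}$.

Choose independent plays on these segments whose sums $Y_i$ have $\mathbb E\|Y_i\|>u$. Let $M:=\mathbb E_\epsilon\|\sum_i\epsilon_iY_i\|$. For any fixed signs the signed plays concatenate to a play, so $\mathbb EM\le2u$. Hence some outcome has $\frac1k\sum_i\|Y_i\|>M/2$, and we fix it.

Every $\|Y_i\|$ is at most $M$. So $M>0$, and more than $k/3$ of the $Y_i$ have width at least $M/4$. Normalising these and using contraction gives vectors $z_1,\dots,z_h$ of width one, with $h>k/3$, such that
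$$\mathbb E\Big\|\sum_i\epsilon_iz_i\Big\|\le4 .$$

We next follow [18]. Let $\delta_i$ be independent Bernoulli variables of mean $\delta:=h^{-1/2}$, and let $\delta_i'$ be independent copies. With $f$ ranging over $\mathcal X-\mathcal X$, we have
$$\mathbb E\max_f\sum_i\delta_i|z_i\cdot f|\le\delta\max_f\sum_i|z_i\cdot f|+\mathbb E\max_f\sum_i\epsilon_i|\delta_i-\delta_i'|\,|z_i\cdot f|\le4\sqrt2+4<10 .$$
The first term is bounded by the Cauchy–Schwarz and Khintchine inequalities, and the second by contraction.

A binomial variable is at least the integer part of its mean with probability at least $1/2$. Markov's inequality therefore gives a set of at least $\lfloor\sqrt h\rfloor$ of the $z_i$, all of whose signed sums have width at most $32$.

We finish as in [8]. By the definition of $m$ and convexity, any $m+1$ vectors of width at least $w>0$ have a signed sum of width greater than $2w$. Applying this five times, in groups, shows that any $(m+1)^5$ vectors of width one have a signed sum of width greater than $32$. Hence $\sqrt h<(m+1)^5$, and so $k<3(m+1)^{10}$.

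*The bound in terms of $T/n$.* Let $E\le T/n$ be the number of epochs. Suppose that a segment contains $34E$ disjoint segments with $U>u$. At most $E-1$ of them cross an epoch boundary, so some epoch contains $33$ of them. Let $G$ be the gradient set of that epoch, and let $l$ be the shortest of these $33$ lengths.

We use sequential symmetrisation [16]. Define convex functions by $\Psi_0(z):=\|z\|$ and
$$\Psi_i(z):=\max_{g\in G}\tfrac12\big(\Psi_{i-1}(z+2g)+\Psi_{i-1}(z-2g)\big).$$
If $\zeta\in G$ has mean zero and $\zeta'$ is an independent copy, then $\mathbb E\Psi_{i-1}(z+\zeta)\le\mathbb E\Psi_{i-1}(z+\zeta-\zeta')\le\Psi_i(z)$. Hence $\Psi_l(0)>u$. Unwinding the recursion gives vectors $g_i\in G$, each depending only on $\epsilon_1,\dots,\epsilon_{i-1}$, with $\mathbb E\|\sum_{i\le l}\epsilon_ig_i\|>u/2$.

Build a play of $33l$ trials by repeating each $g_i$ with $33$ fresh signs, and defining $\epsilon_i$ to be the sign of their sum. The absolute values of these sums are independent of all the $\epsilon_i$, and have common mean at least $\sqrt{33/2}>4$. By Jensen's inequality, the sum of this play has expected width greater than $2u$. The play fits between the start of the first of the $33$ segments and the end of the last, so $b\le34E$.

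### A.6 Lemma 4.6

Let $I$ be the containing segment. Within an epoch, $\sigma^2$ is proportional to length. So if one epoch contains $j$ of the given segments, then $\sigma(I)^2>js^2$ and Lemma 4.1 completes the proof.

Otherwise, number the segments from left to right. Two whose numbers differ by at least $j+1$ cannot meet the same epoch. Select those numbered $1+(j+1)i$ for $0\le i\le24^j+1$, which is possible because $(j+1)(24^j+2)\le64^j$.

For $1\le i\le24^j$, let $E_i$ be the union of the epochs that meet selected segment $i$. These sets are disjoint and have $\sigma(E_i)>s$. They lie between the first and last selected segments, and hence inside $I$.

Let $f_i$ attain $\sigma(E_i)$. For $t\in E_i$ choose $g_t\in\mathcal G_t$ with $g_t\cdot f_i=w_t(f_i)$, and put $Y_i:=\sum_{t\in E_i}\epsilon_tg_t$. By Lemma 4.3, each event $\|Y_i\|\ge s\sqrt j/2$ has probability at least $24^{-j}$. With probability greater than $1/2$ at least one of them occurs. Since the $Y_i$ are independent and symmetric,
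$$U(I)\ge\mathbb E\Big\|\sum_iY_i\Big\|\ge\mathbb E\max_i\|Y_i\|>s\sqrt j/4 .$$

### A.7 Lemma 4.7

Replace the play by zero after the first $t\in I$ with $\|\xi((s,t])\|\ge a$. The result is still a play, and the event of interest becomes $A:=\{\|\xi(I)\|\ge a\}$. Suppose that $\mathbb P(A)>0$, and let $\mathbb Q:=\mathbb P(\cdot\mid A)$.

Let $\bar\xi_t$ be the conditional mean of $\xi_t$ under $\mathbb Q$, given the past. Then $(\xi_t-\bar\xi_t)/2$ is a play under $\mathbb Q$, so
$$a\le\mathbb E_{\mathbb Q}\|\xi(I)\|\le2U(I)+\mathbb E_{\mathbb Q}\|\bar\xi(I)\| .$$

Let $k_t$ be the relative entropy of step $t$ under $\mathbb Q$ with respect to $\mathbb P$, given the past. The chain rule gives $\mathbb E_{\mathbb Q}\sum_{t\in I}k_t\le\ln(1/\mathbb P(A))$. Under $\mathbb P$ the step has conditional mean zero, so Pinsker's inequality gives $|\bar\xi_t\cdot f|\le w_t(f)\sqrt{2k_t}$ for every $f$. By the Cauchy–Schwarz and Jensen inequalities,
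$$\mathbb E_{\mathbb Q}\|\bar\xi(I)\|\le\sigma(I)\sqrt{2\ln(1/\mathbb P(A))}.$$
Rearranging gives the bound. The conditional version holds because the continuation of a play after any history is again a play.

### A.8 Lemma 4.8

An inactive block has $W_k=0$, so suppose that the block is active. Let $\tau_0$ be the trial just before $C_k$. Let the *crossing* $\tau_{i+1}$ be the first $t>\tau_i$ in $C_k$ with $\|\xi((\tau_i,t])\|\ge12u$, if there is one. Call an index $i\ge1$ *quick* if $\tau_{i+1}$ exists and $\sigma((\tau_i,\tau_{i+1}])\le2u/\nu$.

At every trial of the core, the partial sum is at distance less than $12u$ from its value at the latest $\tau_i$. Its values at consecutive $\tau_i$ are at distance less than $13u$. So a segment of the core with at most one crossing has a sum of width less than $37u$. Every burst therefore contains two consecutive crossings, which give a quick index. Hence $N_k$ is at most the number of quick indices.

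Condition on the history up to $\tau_i$. Applying Lemma 4.7 to the rest of the core shows that $\tau_{i+1}$ exists with probability at most
$$\exp\big(-32u^2/\sigma(C_k)^2\big)=e^{-1/p_k}\le p_k\le1/4 .$$
Now apply it to the longest initial part of the rest of the core that has $\sigma\le2u/\nu$. This shows that $i$ is quick with probability at most $e^{-8\nu^2}$.

Let $Q_i$ be the number of quick indices that are at least $i$. We claim that, whenever $\tau_i$ exists, the conditional mean of $e^{6\nu^2Q_i}$ is at most $2$. This is vacuous for $i>T$. If it holds for $i+1$, then the conditional mean for $i$ is at most
$$1+2\cdot\tfrac14+2e^{6\nu^2}e^{-8\nu^2}\le2 .$$
Finally, $W_k=0$ unless $\tau_1$ exists, which has conditional probability at most $p_k$. The claim for $i=1$ gives the lemma.

### A.9 Lemma 4.9

For block indices $0\le i<k$, where $0$ stands for the start, put
$$P_{i,k}:=\sum_{i<l<k}p_l,\qquad\pi(i,k):=\frac1{5(1+P_{i,k})^2}.$$
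Since $p_k\le1/4$,
$$\sum_{k>i}2p_k\,\pi(i,k)\le\frac12\sum_{k>i}\Big(\frac1{1+P_{i,k}}-\frac1{1+P_{i,k}+p_k}\Big)\le\frac12 .$$
Define
$$Z_{u,\nu}:=1+\sum_{h\ge1}\ \sum_{0=k_0<k_1<\dots<k_h}\ \prod_{i=1}^h\pi(k_{i-1},k_i)\,W_{k_i}.$$

By Lemma 4.8 and successive conditioning, the terms with a given $h$ have total mean at most $2^{-h}$. Thus $\mathbb EZ_{u,\nu}\le2$. If $u\ge U([T])$ there is only one block, and then $\mathbb EZ_{u,\nu}\le1+2p_1/5\le1+U([T])^2/u^2$. The bound on $\mathbb E\ln Z_{u,\nu}$ follows from $\ln z\le z-1$.

Now fix an outcome and a segmentation $\mathcal S$ with $M:=M_{u,\nu}(\mathcal S)\ge1$. Choose one burst in each of the $M$ counted segments. Let $k_1<\dots<k_h$ index the blocks that contain the chosen bursts, so that $h\le M\le\sum_iN_{k_i}$. Keeping only the corresponding term of $Z_{u,\nu}$ gives
$$\ln Z_{u,\nu}\ge6\nu^2M-h\ln5-2\sum_{i=1}^h\ln(1+P_{k_{i-1},k_i})\ge4\nu^2M-2\sum_{i=1}^h\ln(1+P_{k_{i-1},k_i}).$$

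Let *gap* $i$ be the union of the blocks strictly between $k_{i-1}$ and $k_i$. Since $\sigma^2$ is subadditive, $P_{k_{i-1},k_i}$ is at most the sum of $\omega_{u,\nu}(I)$ over the segments $I\in\mathcal S$ that meet gap $i$.

No $I\in\mathcal S$ meets two gaps. If one did, it would contain a full block $B_{k_i}$ and so have $U(I)>u$. It would also contain a chosen burst and so be a counted segment, which requires $U(I)\le u$.

As $\ln(1+z)$ is subadditive on $z\ge0$, we conclude that
$$\sum_{i=1}^h\ln(1+P_{k_{i-1},k_i})\le\sum_{I\in\mathcal S}\ln\big(1+\omega_{u,\nu}(I)\big),$$
which completes the proof.

### A.10 Lemma 4.10

Write $U:=U(I)$, and assume that $U>0$, since otherwise all the weights vanish. Sums over $u$ and $s$ are over $\mathbb D$. For every $w>0$,
$$\sum_{u<w}u\le2w,\qquad\sum_{u<w}u\lceil\log_2(w/u)\rceil\le4w,\qquad\sum_{u\ge w}\frac1u\le\frac2w.\tag{6}$$

If $u\ge U$ then $I$ meets at most two blocks, so $\omega_{u,\nu}(I)\le U^2/(8u^2)$. If $u<U$, let $A_u$ be the number of active full blocks contained in $I$. At most two other active blocks meet $I$, so $\omega_{u,\nu}(I)\le(A_u+2)/4$. This gives $1+\omega_{u,\nu}(I)\le\frac32(1+A_u)$. By (6),
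$$\sum_uu\ln\big(1+\omega_{u,\nu}(I)\big)\le2U+\sum_{u<U}u\ln(1+A_u).\tag{7}$$
The term $2U$ is within the claimed bound. We estimate the last sum in two ways.

First, (4) gives $A_u<b^{\lceil\log_2(U/u)\rceil}$. By (6) and Lemma 4.5, the sum is at most $4U\ln b\le40UL$.

Second, let $H(s)$ be the largest number of disjoint segments in $I$ with $\sigma>s$. Then $A_u\le H(u/\nu)$, so the sum is at most $\nu\sum_ss\ln(1+H(s))$. Put $k:=\min\{n,\lfloor L\rfloor\}$ and $s_0:=4U/\sqrt k$. Every $s$ falls into at least one of the following cases.

- If $s\ge\sqrt2\,U$, then $H(s)=0$ by Lemma 4.1.
- If $s_0\le s<\sqrt2\,U$, let $j:=\lceil16U^2/s^2\rceil$, which is at most both $k$ and $18U^2/s^2$. Lemma 4.6 gives $H(s)<64^j$. By (6), these values of $s$ contribute $O(U^2/s_0)=O(U\sqrt k)$.
- If $s<s_0$, let $i:=\lceil\log_2(s_0/s)\rceil$. Then $H(s)<64^kb^i$, since otherwise Lemma 4.6 and (4) would give $U>2^is\sqrt k/4\ge U$. By (6), these values contribute $O(s_0(k+\ln b))$.

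Since $k\le L$ and $\ln b\le10L$, the last sum in (7) is $O(\nu UL/\sqrt k)$. As $k\ge\frac12\min\{n,L\}$, the smaller of the two estimates gives the lemma.
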